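# Pipelining Broadcasts on Dynamic Heterogeneous Platforms: Tight Online Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the broadcast of $m$ messages on a heterogeneous one-port platform of $p\ge3$ nodes, whose links may appear, disappear and change speed during the execution. Messages are forwarded without coding, and a transfer may be suspended and resumed at no cost. A central scheduler knows the present state of the platform, but nothing of its future. We measure time by the integral of the optimal steady-state throughput of the current platform. We show that the amount needed to complete the broadcast against an adaptive adversary is $m+\Theta(p^2\log(1+\min(m,p)))$. The overhead thus depends neither on the link speeds nor on the number of changes. The schedule is deterministic, is computed in polynomial time, and uses no broadcast trees. For synchronous rounds, where the adversary picks a new directed spanning tree rooted at the source in each round and every link carries one message, we find the exact worst-case number of rounds: it is $\sum_{j=1}^m\lceil (p-1)/j\rceil$. Finally, if every round is strongly connected and the nodes know $p$, $m$, the source and their current neighbors, a distributed protocol with $O(\log p)$ control bits per link and round needs only $m+O(p^5\log p)$ rounds.

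**Index Terms**—Scheduling, broadcast, steady state, dynamic networks, online algorithms, submodular functions.

## 1 Introduction

In a series of broadcasts, a source processor holds many messages of equal size, and every other processor must obtain all of them. On a fixed heterogeneous platform, the best throughput is known. Beaumont, Legrand, Marchal and Robert [1] compute it by linear programming. They attain it with a periodic schedule, built from Edmonds' branching theorem [2], in which each message follows a spanning tree chosen in advance.

One of their motivations is that shared platforms do not stay fixed. They propose to measure the platform during the execution and to recompute the schedule from one period to the next, but they give no guarantee for this strategy. The difficulty is that a message needs several periods to travel down its tree. After a change, the messages in transit are spread over arbitrary sets of nodes, and their trees may no longer exist. If each change costs even one message, frequent changes destroy the throughput.

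We show that there is no cost per change, and we determine the total cost. We treat three variants of the problem, all without coding.

**General platforms:** Link speeds are arbitrary and change at arbitrary dates. Nodes obey the one-port model, transfers can be suspended, and a central scheduler learns of each change when it occurs. Let $\Lambda(t)$ be the integral, up to time $t$, of the throughput that the linear program of [1] assigns to the current platform. Our scheduler completes $m$ broadcasts on $p$ nodes by the time
$$\Lambda(t)=m+O\big(p^2\log(1+\min(m,p))\big).$$
Against an adaptive adversary, and for $p\ge3$, the second term is optimal up to a constant factor, logarithm included. This is our main result.

**Synchronous rounds:** In each round, an adaptive adversary chooses a directed graph in which the source reaches every node, and each link carries one message. The worst-case optimum for a central online scheduler is exactly $\sum_{j=1}^m\lceil (p-1)/j\rceil$ rounds, which is $m+p\ln\min(m,p)+O(p)$. The best published central online bound that we know of is $\min\{pm,\tilde O((p+m)\sqrt p)\}$, for connected undirected graphs and an oblivious adversary [3].

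**Distributed rounds:** Every round is strongly connected, and a node sees only its current neighbors. The nodes are numbered and know $p$, $m$ and the source. We give a deterministic protocol with logarithmic control information that spends one round per message, plus a term polynomial in $p$ alone.

Section 2 defines the models, and Section 3 shows on an example why the choice of the forwarded message matters. Section 4 solves the synchronous case, which prepares for the general case of Section 5. Section 6 removes the central scheduler. Earlier work is discussed in Section 7, and open problems in Section 8.

## 2 Framework

Let $V$ be a set of $p\ge2$ nodes. A *link* is an ordered pair $e=(u,v)$ of distinct nodes. It *enters* a set $U\subseteq V$ if $v\in U$ and $u\notin U$, and $\delta(U)$ is the set of links entering $U$. Initially, the source $s$ holds $m\ge1$ messages of unit size, and the other nodes hold none. Nodes keep every message they receive.

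**Dynamic platforms:** At time $t$, link $e$ has a cost $c_e(t)\in(0,+\infty]$. While in use, it carries data at rate $1/c_e(t)$. The costs are constant on successive time intervals, called *slots*, and a bounded interval meets finitely many slots. Finite costs and slot lengths are rational. At any time, a node sends on at most one link and receives on at most one link.

Messages are atomic. A node obtains a message once the whole of it has crossed one incoming link, and only then can the node forward it. A transfer may be suspended and later resumed on the same link, at no cost. Some such provision is necessary, since links may disappear before a single message has had time to cross them.

An *online scheduler* knows the past and the current costs, but not the date or the nature of the next change. The adversary is *adaptive*: it may choose each slot after observing the execution so far.

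**Steady-state volume:** For fixed costs $c$, the throughput $\mathrm{TP}$ is the largest $\rho$ for which there are rates $r_e\ge0$, equal to zero on links of infinite cost, such that

$$\sum_{e\in\delta(U)}r_e\ge\rho\qquad\text{for all }\emptyset\ne U\subseteq V\setminus\{s\},\tag{1}$$

$$\sum_{e\text{ leaving }v}r_ec_e\le1,\qquad\sum_{e\text{ entering }v}r_ec_e\le1\qquad\text{for all }v\in V.\tag{2}$$

By the max-flow min-cut theorem, this is the program SSB$(G)$ of [1, Section 5.2], with $\mathrm{TP}=1/T^*$. It can be solved in polynomial time. On a dynamic platform, we let $\mathrm{TP}(t)$ be its value for the costs at time $t$, and we define the *steady-state volume*
$$\Lambda(t)=\int_0^t\mathrm{TP}(\tau)\,d\tau .$$

We say that a scheduler *guarantees* $L$ if, on every dynamic platform with $p$ nodes, all nodes hold all $m$ messages whenever $\Lambda(t)\ge L$. We write $\Lambda^*(p,m)$ for the infimum of the values that online schedulers can guarantee.

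This is a worst-case notion. On a fixed platform, no schedule broadcasts more than $\Lambda(t)$ messages by time $t$, because its average rates satisfy (1) and (2). On a particular dynamic platform, one may do better than $\Lambda(t)$, for instance when the graph is disconnected in each slot but connected over time.

**Synchronous rounds:** In each round, the adversary chooses a directed graph on $V$ in which every node is reachable from $s$. The scheduler sees this graph. On each of its links $(u,v)$, it may send one message that $u$ held at the beginning of the round. There is no port constraint in this model.

**Tools:** A function $g$ on the subsets of $V$ is *supermodular* if
$$g(U\cup W)+g(U\cap W)\ge g(U)+g(W)\qquad\text{for all }U,W\subseteq V.$$
Our algorithms use two classical results.

- A rational supermodular function, given by an evaluation oracle, can be maximized in polynomial time [7, Chapter 45]. This remains true if some nodes are forced into or out of the set.
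- Consider a bipartite graph with nonnegative rational edge weights, of total at most $\theta$ at each vertex. The weights can be decomposed in polynomial time into a nonnegative combination of matchings whose coefficients sum to at most $\theta$ [7, Chapter 20].

Both of our lower bounds involve the function
$$F(q,m)=\sum_{j=1}^m\Big\lceil\frac qj\Big\rceil=m+\sum_{j=1}^m\Big\lfloor\frac{q-1}j\Big\rfloor .\tag{3}$$

## 3 A Small Example

Consider the following natural rule. The source always sends a message that it has never sent before. Every other node sends, among the messages it holds and its receiver lacks, the one that left the source most recently.

Take four nodes, and let the platform cycle through three chains of unit-cost links, each lasting one time-unit. Each chain has throughput 1. Suppose that $P_1$ and $P_2$ hold the same messages when a cycle begins, as they do initially. The source emits $x$, $y$ and $z$, and the rule gives the following receptions.

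| Chain | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| $s\to P_1\to P_2\to P_3$ | $x$ | nothing | an older message, or nothing |
| $s\to P_2\to P_1\to P_3$ | nothing | $y$ | $x$ |
| $s\to P_3\to P_2\to P_1$ | $y$ | $x$ | $z$ |

At the end of the cycle, $P_1$ and $P_2$ again hold the same messages, and they have gained only two. The throughput is therefore at most $2/3$.

The mistake is the transfer of $x$ from $P_3$ to $P_2$. This message is new to $P_2$, but it is not new to the set $\{P_1,P_2\}$. From the second cycle on, $P_3$ could have sent the message $z$ of the previous cycle, which both nodes lack.

A transfer should thus be useful to all the endangered sets that it enters, and there may be exponentially many of them. We now show that a single message can serve them all.

## 4 Series of Broadcasts in Synchronous Rounds

**Theorem 1.** *In the synchronous model, a deterministic online scheduler, running in time polynomial in $p$ and $m$, completes the broadcast within $F(p-1,m)$ rounds. An adaptive adversary can force every online scheduler to use $F(p-1,m)$ rounds, and needs only spanning trees rooted at $s$ to do so.*

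**Proof.** *Lower bound.* The adversary maintains a set of *live* messages, which initially contains all $m$ of them. It ensures that each node other than $s$ holds at most one live message. While $j\ge1$ messages are live, it proceeds as follows.

- If some node $v\ne s$ holds no live message, it plays a round with the link $(s,v)$ and the links from $v$ to the remaining nodes. Only $v$ can obtain a live message in this round, and it obtains at most one.
- Otherwise, each of the $p-1$ destinations holds exactly one live message. Some live message is then held by at least $\lceil(p-1)/j\rceil$ destinations. The adversary retires this message from the live set, without playing a round.

The broadcast is incomplete at the beginning of every round played in this way. If the live set never becomes empty, the broadcast never ends. Otherwise, the retirements account for at least $F(p-1,m)$ distinct receptions of live messages, and each round provides at most one.

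*Upper bound.* Let $\mathrm{miss}(U)$ be the number of messages held by no node of $U$. This function is supermodular: a message missing from $U$ or from $W$ is missing from $U\cap W$, and a message missing from both is also missing from $U\cup W$.

The scheduler runs phases $a=1,\dots,p-1$. In phase $a$, it uses the supermodular function $g_a$ and its maximum $G_a$, defined by
$$g_a(U)=a\cdot\mathrm{miss}(U)+|U|,\qquad G_a=\max_{\emptyset\ne U\subsetneq V}g_a(U).$$
The phase continues as long as $G_a\ge p$. Call a nonempty proper subset *critical* if it attains $G_a$. A critical set has fewer than $p$ nodes, so it misses some message.

Consider a link $(u,v)$ that enters at least one critical set. If it enters two critical sets $U$ and $U'$, then $U\cap U'$ and $U\cup U'$ contain $v$ and avoid $u$. By supermodularity, both are critical. Hence the union $W$ of all the critical sets entered by $(u,v)$ is critical.

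Node $u$ holds a message missing from $W$. Otherwise, we would have $\mathrm{miss}(W\cup\{u\})=\mathrm{miss}(W)\ge1$, and $W\cup\{u\}$ would be a proper subset of value $G_a+1$. The scheduler sends such a message on $(u,v)$. It is new to every critical set that the link enters.

A critical set does not contain $s$, so some link of the round enters it, and its value decreases. No value ever increases. Therefore, the integer $G_a$ drops by at least 1 in each round of phase $a$.

Initially $G_1\le m+p-1$, so phase 1 has at most $m$ rounds. At the end of phase $a$, every nonempty proper subset satisfies $a\cdot\mathrm{miss}(U)+|U|\le p-1$, and thus
$$\mathrm{miss}(U)\le\min\big(m,\lfloor(p-2)/a\rfloor\big).\tag{4}$$
Since $g_{a+1}=g_a+\mathrm{miss}$, the right-hand side of (4) bounds the length of phase $a+1$. For $a=p-1$, inequality (4) says that the broadcast is complete. The total number of rounds is at most
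$$m+\sum_{a=1}^{p-2}\min\Big(m,\Big\lfloor\frac{p-2}a\Big\rfloor\Big)=m+\sum_{j=1}^m\Big\lfloor\frac{p-2}j\Big\rfloor=F(p-1,m),$$
because both sums count the pairs of positive integers $(a,j)$ with $j\le m$ and $aj\le p-2$.

Finally, a node $v'\neq u$ belongs to $W$ exactly when the maximum of $g_a$ over the sets containing $v,v'$ and avoiding $u$ equals $G_a$. Thus $G_a$ and $W$ can be computed in polynomial time. □

The upper bound uses only two facts: each message is held somewhere, and each set that misses a message is entered in every round. It therefore holds for any initial placement of the messages when the rounds are strongly connected. It is also exact in that setting, since the adversary can add links from all nodes to $s$.

## 5 Series of Broadcasts on a General Dynamic Platform

Throughout this section, we set
$$Q=7p^2,\qquad\ell=\lceil\log_2\min(m,Q)\rceil .$$

**Theorem 2.** *For the dynamic one-port platforms of Section 2,*
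$$F(\lfloor p^2/4\rfloor,m)\ \le\ \Lambda^*(p,m)\ \le\ m+Q(2\ell+1)+3 .$$
*In particular, uniformly for $p\ge3$ and $m\ge1$,*
$$\Lambda^*(p,m)=m+\Theta\big(p^2\log(1+\min(m,p))\big).$$
*The upper bound is achieved by a deterministic scheduler, whose running time is polynomial in $p$, $m$ and the size of the description of the slots seen so far. Under this scheduler, every node holds at least $\min(m,\Lambda(t))-Q-3$ messages at every time $t$.*

### 5.1 Sketch of Proof

Two new difficulties appear. First, the capacity of a cut may be spread over many slow links, so that progress is fractional. Second, a message must be chosen when its transfer starts, and the link may vanish before the transfer ends. A message in transit cannot be ignored, or it would be sent many times. Nor can it be treated as delivered, or it might never arrive. We proceed in three stages.

1. We turn unfinished transfers into a lower bound. Links now play the part that nodes played in the lower bound of Theorem 1.
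2. We choose the messages independently of the speeds to come. To this end, we add to $g_a$ a term for the work pending on each link, and we count a pending copy as a fraction $1/a$ of a delivery. Doubling $a$ gradually withdraws our trust in pending copies.
3. We choose the links independently of the messages, from (1) and (2).

### 5.2 Lower Bound

**Lemma 1.** *Let $A=\lfloor p^2/4\rfloor$ and $0<\varepsilon<1$. Against any online scheduler, an adaptive adversary can keep the broadcast incomplete until time $(1-\varepsilon)F(A,m)$. It uses only chains of unit-cost links that start at $s$ and span $V$, so that $\Lambda(t)=t$.*

**Proof.** Split $V$ into a set $H$ of $\lfloor p/2\rfloor$ nodes containing $s$, and its complement $R$. There are $A$ links in $H\times R$.

With each such link $e=(h,v)$ we associate a chain. It visits $s$, then $h$ if $h\ne s$, then $v$, then the rest of $R$, and finally the rest of $H$. Its links have cost 1, and all other links have infinite cost. Its throughput is 1, and $e$ is its only link from $H$ to $R$.

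For $e\in H\times R$ and a message $x$, let $y_{e,x}$ be the total volume of $x$ sent on $e$ so far. The adversary maintains a set of live messages, initially all of them. It keeps $y_{e,x}<1$ for every live $x$ and every $e\in H\times R$. Consequently, no node of $R$ holds a live message.

Call $e$ *loaded* if $y_{e,x}\ge1-\varepsilon$ for some live $x$. While $j\ge1$ messages are live, the adversary proceeds as follows.

- If some link of $H\times R$ is not loaded, it presents the chain of this link for $\varepsilon$ time-units. The invariant is preserved.
- Otherwise, some live message $x$ satisfies $y_{e,x}\ge1-\varepsilon$ on at least $\lceil A/j\rceil$ links. The adversary retires $x$.

If some message stays live forever, the broadcast never ends. Otherwise, consider the time of the last retirement. No node of $R$ holds the last message at that time. The volume already sent from $H$ to $R$ is at least $(1-\varepsilon)\sum_{j=1}^m\lceil A/j\rceil$, and it was sent at rate at most 1. □

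Letting $\varepsilon$ tend to 0 gives $\Lambda^*(p,m)\ge F(A,m)$.

The same adversary retires nothing before time $(1-\varepsilon)A$, and until then the nodes of $R$ hold no message. For $m\ge A$, the lag of order $p^2$ in the last statement of Theorem 2 is therefore unavoidable too.

### 5.3 Choosing the Messages

#### 5.3.1 A Game with Queues

We attach a first-in first-out queue of *transfers* to each link $e=(u,v)$. A transfer has unit volume. It is either blank, or labeled with a message that $u$ holds when the transfer is appended. Let $w_e$ be the volume that remains to be sent in the queue. Initially, all queues are empty. Two moves alternate.

**Refill:** While some queue has $w_e<2$, the scheduler appends a transfer to it.

**Step:** The adversary chooses a volume $z_e\in[0,1]$ for each link, and each queue advances by that volume. A finished transfer leaves its queue and delivers its label, if any, to the receiver.

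We always have $0\le w_e<3$. Only the first transfer of a queue can be partly sent, so a queue contains at most three transfers. The *value* of a step is
$$\min\Big(1,\ \min_{\emptyset\ne U\subseteq V\setminus\{s\}}\ \sum_{e\in\delta(U)}z_e\Big).$$
The labels are fixed before the volumes are known, and they are never revised.

#### 5.3.2 The Potential

Fix an integer $a\ge1$. For a node $v$ and a message $x$, let $k_v(x)=a$ if $v$ holds $x$. Otherwise, let $k_v(x)$ be the number of transfers labeled $x$ in the queues of the links entering $v$. Writing $y^+=\max(y,0)$, we define
$$d_x(U)=\Big(a-\sum_{v\in U}k_v(x)\Big)^+,$$
$$f_a(U)=\sum_x d_x(U)+7p\,|U|-\sum_{e\in\delta(U)}(3-w_e).\tag{5}$$

The integer $d_x(U)$ is nonincreasing in $U$, and it is zero if a node of $U$ holds $x$. It is a convex function of a sum of nonnegative node weights, hence it is supermodular. The last sum in (5) is a directed cut function with nonnegative weights, hence it is submodular. Therefore $f_a$ is supermodular.

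A set containing $s$ has $f_a(U)\le7p|U|\le Q$, and $f_a(V)=Q$. Our potential is
$$\Gamma_a=\max_{\emptyset\ne U\subseteq V}f_a(U)-Q\ \ge\ 0.$$

Let $\mu$ be the largest number of messages that a single node lacks. The potential measures $a\mu$, up to an error that does not depend on $a$.

**Lemma 2.** $\Gamma_a\le a\mu<\Gamma_a+Q$.

**Proof.** For a nonempty set $U$, at most $\mu$ messages have $d_x(U)>0$. Hence $f_a(U)\le a\mu+Q$, which is the first inequality.

Now let $v$ lack $\mu$ messages. The queues entering $v$ contain at most $3(p-1)$ transfers, so $\sum_xd_x(\{v\})\ge a\mu-3(p-1)$. The last sum in (5) is at most $3(p-1)$ for $U=\{v\}$. Thus
$$\Gamma_a+Q\ge f_a(\{v\})\ge a\mu-6(p-1)+7p>a\mu.\qquad\square$$

**Lemma 3.** *A step of value $\lambda$ replaces $\Gamma_a$ by at most $(\Gamma_a-\lambda)^+$.*

**Proof.** When a transfer labeled $x$ finishes at $v$, the quantity $d_x(U)$ becomes zero if $v\in U$, and is unchanged otherwise. So no $d_x(U)$ increases. If $U$ is nonempty and avoids $s$, the last sum in (5) grows by $\sum_{e\in\delta(U)}z_e\ge\lambda$. If $U$ contains $s$, then $f_a(U)\le Q$ in any state. □

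Appending a transfer to $e$ raises $w_e$ by 1, which may raise $f_a$ on every set entered by $e$. The key lemma shows that one label compensates for this on all the sets where it matters.

**Lemma 4.** *If $w_e<2$, a transfer can be appended to $e$ without increasing $\Gamma_a$. Such a transfer can be found in polynomial time.*

**Proof.** Let $e=(u,v)$, and let $G=\Gamma_a+Q$ be the current maximum of $f_a$ over nonempty sets. Whatever transfer is appended, $f_a(U)$ does not increase if $e\notin\delta(U)$, and it increases by at most 1 if $e\in\delta(U)$.

Call $U$ *critical* if $e\in\delta(U)$ and $f_a(U)>G-1$. If no set is critical, a blank transfer will do.

Otherwise, let $W$ be the union of the critical sets. Since $u\notin W$, we can write $W=U_1\cup\dots\cup U_k$ with $k\le p-1$ and each $U_i$ critical. Put $W_i=U_1\cup\dots\cup U_i$. The set $W_i\cap U_{i+1}$ contains $v$, so its value is at most $G$. Supermodularity gives
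$$f_a(W_{i+1})\ge f_a(W_i)+f_a(U_{i+1})-G>f_a(W_i)-1.$$
By induction,
$$f_a(W)>G-(p-1).\tag{6}$$

We claim that $u$ holds a message $x$ with $d_x(W)\ge1$. Suppose not, and consider how the three terms of (5) change when $u$ is added to $W$.

- If $u$ holds $x$, then $d_x(W)$ is already zero. If $u$ does not hold $x$, then $d_x$ decreases by at most the number of transfers labeled $x$ in the queues entering $u$. So the first term decreases by at most $3(p-1)$.
- The second term increases by $7p$.
- Every link of $\delta(W\cup\{u\})\setminus\delta(W)$ ends at $u$. So the subtracted sum increases by at most $3(p-1)$.

Together with (6), this yields $f_a(W\cup\{u\})>G-7(p-1)+7p>G$. This contradicts the definition of $G$ and proves the claim.

Append a transfer with this label $x$. Every critical set $U$ is contained in $W$, so $d_x(U)\ge1$ beforehand. In particular $v$ does not hold $x$, and $k_v(x)$ increases by 1. Since $v\in U$, the integer $d_x(U)$ decreases by 1, which cancels the effect of $w_e$. Every other nonempty set still has value at most $G$.

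The number $G$ and the set $W$ are obtained by $O(p)$ supermodular maximizations, as in the proof of Theorem 1. □

#### 5.3.3 The Labeling Algorithm

The scheduler runs phases $i=0,1,\dots,\ell$. Phase $i$ uses the parameter
$$a_i=2^i\lceil Q/m\rceil .$$
As long as $\Gamma_{a_i}>0$, the scheduler refills the queues using Lemma 4, and a step is played. The queues are carried over from one phase to the next.

**Lemma 5.** *Whatever the adversary does:*

1. *The total value of the steps played is at all times less than $m+Q(2\ell+1)$.*
2. *When phase $\ell$ ends, all nodes hold all messages.*
3. *After steps of total value $L$, every node holds at least $\min(m,L)-Q$ messages.*

**Proof.** Suppose that a phase starts with potential $\Gamma$. By Lemmas 3 and 4, a new step of this phase is played only if its earlier steps have total value less than $\Gamma$. A step has value at most 1, so the total value of the phase stays below $\Gamma+1$.

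By Lemma 2, phase 0 starts with $\Gamma\le a_0m\le m+Q-1$. Its value is thus less than $m+Q$.

When phase $i$ ends, we have $\Gamma_{a_i}=0$, and Lemma 2 gives
$$a_i\mu<Q.\tag{7}$$
Since $a_i\mu$ is an integer, phase $i+1$ starts with $\Gamma\le2a_i\mu\le2Q-2$. Its value is thus less than $2Q$. Summing over the phases proves the first statement.

The choice of $\ell$ ensures that $a_\ell\ge Q$. So (7) with $i=\ell$ gives $\mu=0$, which is the second statement.

The third statement is trivial if $m\le Q$. If $m>Q$, then $a_0=1$. During phase 0, we have $\Gamma_1\le(m-L)^+$, and so $\mu<(m-L)^++Q$. After phase 0, we have $\mu<Q$ by (7). □

### 5.4 Communication Scheduling

We now play the game on the actual platform, and complete the proof of Theorem 2.

**One step:** At the beginning of the $j$th slot, the scheduler computes the throughput $\rho$ and rates $r_e$ satisfying (1) and (2). If $\rho=0$, it waits for the next slot. Otherwise, it replaces each $r_e$ by $\min(r_e,\rho)$, which preserves both conditions. It then executes steps of duration
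$$\theta=\frac1{j^2\rho}.$$

In each step, link $e$ is to carry the volume $z_e=r_e\theta\le1$, which takes time $r_e\theta c_e$. Form the bipartite graph between sending ports and receiving ports, weighted by these times. By (2), the weight at each port is at most $\theta$. As in [1], we decompose the weights into matchings of total duration at most $\theta$, and we activate the matchings one after the other.

An active link works on its queue, and it stays silent for the time allotted to a blank transfer. The matchings enforce the one-port constraints. Every label is held by its sender before the step begins, so the order of the matchings is irrelevant.

**Changes of the platform:** If the slot ends during a step, the step is stopped. It is still a legal step of the game, with the volumes that were actually sent.

**Value of the steps:** The steady-state volume of a full step in slot $j$ is $\rho\theta=1/j^2$. By (1), the value of the step is at least this much. Each slot contains at most one stopped step, whose steady-state volume is at most $1/j^2$. The step in progress accounts for at most 1. Hence, as long as the algorithm runs, the total value $L$ of the steps ended by time $t$ satisfies
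$$L\ge\Lambda(t)-1-\sum_{j\ge1}\frac1{j^2}>\Lambda(t)-3.$$
By Lemma 5, the algorithm has ended and the broadcast is complete whenever $\Lambda(t)\ge m+Q(2\ell+1)+3$. The same lemma gives the bound on the number of messages held at time $t$.

**Running time:** By Lemma 5, slot $j$ contains at most $j^2(m+Q(2\ell+1))+1$ steps. Each refill applies Lemma 4 at most $2p^2$ times. Each $w_e$ is an integer minus the volumes sent on $e$ in the successive slots, so its encoding has polynomial size.

**Order of magnitude:** The upper bound exceeds $m$ by $O(p^2\log(1+\min(m,p)))$. For $p\ge3$, we have $A-1\ge p^2/9\ge p/3$. Using (3) and the inequality $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we obtain
$$F(A,m)-m\ \ge\sum_{j=1}^{\min(m,A-1)}\frac{A-1}{2j}\ \ge\ \frac{p^2}{18}\ln\big(1+\min(m,p/3)\big).$$
The two estimates have the same order, and Theorem 2 is proved. □

On a platform that never changes, every schedule needs time at least $mT^*$. Theorem 2 then gives an explicit form of the asymptotic optimality of [1], in which the possibly exponential period no longer appears.

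**Corollary 1.** *On a fixed one-port platform of throughput $1/T^*>0$, where transfers may be suspended, the scheduler above broadcasts $m$ messages in time at most $mT^*+O(p^2\log p)\,T^*$. The hidden constant is absolute.*

## 6 Removing the Central Scheduler

After a refill, each queue contains enough work for two steps. The labels can therefore be computed from information that is one step old, which leaves time to circulate this information through the network itself.

**Theorem 3.** *Consider synchronous rounds in which an adaptive adversary always chooses a strongly connected graph. Suppose that the nodes are numbered from 1 to $p$, know $p$, $m$ and $s$, and learn the numbers of their current neighbors at the beginning of each round. There is a deterministic distributed protocol that sends at most one message and $O(\log p)$ control bits per link and round, and completes the broadcast in $m+O(p^5\log p)$ rounds.*

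**Proof.** Let $b=p^3$. Group the messages into $m'=\lceil m/b\rceil$ blocks of $b$ messages, padding the last block if necessary. We play the game of Section 5.3 with the $m'$ blocks in place of the messages.

A step consists of $b$ rounds. Whenever a link is present, it carries the next message of the first block in its queue, or nothing if the transfer is blank. In both cases, the queue advances by $1/b$. Thus $bz_e$ is the number of rounds of the step in which $e$ is present. Every nonempty set avoiding $s$ is entered in every round, so each step has value 1.

The *report* of a step is the list of the $p(p-1)$ integers $bz_e$. Each of them has $O(\log p)$ bits and is known to the sender of $e$. During the next step, these integers are flooded one after the other, in a fixed order, using the control bits. By strong connectivity, each round informs a new node until all are informed, so $p-1$ rounds suffice for one integer. The whole report needs $p(p-1)^2\le b$ rounds.

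The refill that precedes step $i$ is a deterministic function of the reports of steps $1,\dots,i-1$. All nodes can therefore compute it by the end of step $i$, and they can compute the first refill at the outset. This refill leaves volume at least 2 in every queue, so it determines everything sent during steps $i$ and $i+1$. Hence the labels needed in any step are known to all nodes before that step begins. Both ends of a link count the rounds in which it is present, so both know which message it carries.

The protocol thus carries out the labeling algorithm exactly. By Lemma 5, the broadcast is complete after $m'+O(p^2\log p)$ steps, that is, after $m+O(p^5\log p)$ rounds. □

## 7 Related Work

The linear program and the decomposition into matchings used in Section 5.4 come from [1]. For fixed undirected networks with unit capacities and no port constraint, Emdin, Guerraoui and Paramonov [14] recently gave a forwarding schedule within a factor $O(\log p)$ of the optimal coded completion time. Their guarantee holds instance by instance, while ours is additive and allows the network to change.

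Awerbuch and Leighton [8] showed that local balancing routes point-to-point traffic almost optimally in changing networks. For broadcasts, Massoulié, Twigg, Gkantsidis and Rodriguez [6] proved that forwarding a random useful message is stable below capacity on a fixed edge-capacitated graph. Sinha, Paschos and Modiano [9] gave further throughput-optimal policies without trees, and Sinha, Tassiulas and Modiano [10] treated time-varying acyclic wireless networks. These broadcast results concern stability under stochastic assumptions.

Two ideas in our upper bounds have earlier sources. Following a maximum, over sets of nodes, of suitably adjusted message counts is in the spirit of the Lyapunov function of [6]. Combining critical sets through their unions and intersections is the method of Lovász's proof [5] of Edmonds' theorem.

The synchronous model belongs to the line of work started by Kuhn, Lynch and Oshman [11]. In their model, a node chooses a single message before it knows its neighbors. They proved bounds of $O(pm)$ and $\Omega(p\log m)$ for forwarding, and Dutta et al. [4] raised the lower bound to $\Omega(pm/\log p)$. These lower bounds do not apply when each link may carry a different message.

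For that case, with connected undirected rounds, Dutta et al. [4] obtained $O((p+m)\log^2p)$ rounds when the whole sequence of graphs is known in advance. Augustine et al. [3] obtained the online bound quoted in the introduction, and asked whether a linear or nearly linear bound is possible. Theorem 1 settles the central online problem for directed rounds and an adaptive adversary: the logarithm is necessary, and its coefficient is 1. Theorem 3 improves on $O(pm)$ only for long series, with $m$ larger than about $p^4\log p$.

Other results rely on stronger links or operations. With network coding and large enough messages, $O(p+m)$ rounds suffice on connected dynamic networks [12]. Adversarial sequences of rooted trees have been studied with unlimited bandwidth by El-Hayek, Henzinger and Schmid [13].

## 8 Conclusion

We have shown that the steady-state throughput of a heterogeneous platform remains attainable when the platform changes arbitrarily, provided that transfers can be suspended. A central online scheduler can follow the throughput of the current platform at a total cost of $\Theta(p^2\log(1+\min(m,p)))$ messages in the worst case. For synchronous rounds, we have found the exact optimum. When the rounds are strongly connected, a distributed protocol attains one message per round with polynomial overhead.

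Several questions remain. Both lower bounds use one-way links, and we do not know whether the logarithm is necessary when all links are symmetric. The lower bound of Theorem 2 uses quadratically many links over time, so the overhead may be smaller when the links are drawn from a fixed sparse graph. Finally, we have no reason to believe that the exponent in Theorem 3 is optimal.
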